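# ERROR ESTIMATES FOR THE AVERAGE VARIANCE IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the average variance $\int(y-f_\rho(x))^2d\rho$ can be recovered from $m$ observations. We assume that $|y|\le1$ and that the regression function $f_\rho$ lies in a known class $W$ of functions bounded by $1/2$. The distribution of $x$ and the conditional variance of $y$ are arbitrary. Let $R_m$ be the worst-case Rademacher average of $W$. For every convex $W$ the minimax error is at least of order $m^{-1/2}+R_m^2(\ln m)^{-4}$. If $W$ is also symmetric and has bounded type 2 constant, the error is at most of order $m^{-1/2}+R_m^2$. For symmetric convex classes of type $p\in[1,2]$ we obtain $m^{-1/2}+R_m^p(\ln m)^5$, and the exponent $p$ cannot be increased.

We also find the worst-case exponent under polynomial bounds on entropy numbers and on linear and nonlinear Kolmogorov widths in the uniform norm. Entropy numbers of order $n^{-r}$ guarantee the rate $m^{-1/2}$ exactly when $r\ge1/2$. Kolmogorov widths of order $n^{-r}$ guarantee it exactly when $r\ge1/4$.

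## 1. INTRODUCTION

We work in the setting of supervised learning used in [CS] and [KT]. Let $X$ be a separable metric space and let $\rho$ be an unknown Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y|x)$. The data $z=((x_1,y_1),\dots,(x_m,y_m))$ are drawn independently from $\rho$. Put
$$
\mathcal E(f):=\int(f(x)-y)^2d\rho,\qquad \mathcal E_z(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
The number $\mathcal E(f_\rho)$ is the average variance of $y$. It is the smallest error that any predictor can have. We ask whether it can be estimated substantially more accurately than by first learning $f_\rho$, and which property of the class decides this.

Throughout, $W$ is a nonempty class of Borel functions with $|f|\le1/2$ that has a countable subset dense for pointwise convergence. Define
$$
V_m(W):=\inf_{v_z}\ \sup_{\rho:\,f_\rho\in W}E|v_z-\mathcal E(f_\rho)|,
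$$
where the infimum is over all estimators. There is no restriction on $\rho_X$, and the variance of $y$ may depend on $x$ in any way.

Konyagin and Temlyakov [KT] describe $W$ by its entropy numbers or its Kolmogorov widths in the uniform norm:
$$
\epsilon_n(W,\mathcal C)\le Dn^{-r},\quad n=1,2,\dots, \tag{1.1}
$$
$$
d_n(W,\mathcal C)\le Dn^{-r},\quad n=1,2,\dots \tag{1.2}
$$
Here $\epsilon_n$ is the best accuracy of approximation of $W$ by $2^n$ functions, and $d_n$ is that by an $n$-dimensional subspace. Under either condition $f_\rho\in W$ can be learned with $\mathcal E(f_z)-\mathcal E(f_\rho)$ of order $m^{-2r/(1+2r)}$. For the average variance the following is known.

**Theorem 1.1 [KT, Theorem 4.3].** *Let $W$ satisfy (1.1) and $f_\rho\in W$. There is an estimator $f_z$ for which $|\mathcal E_z(f_z)-\mathcal E(f_\rho)|$ is, with high probability, at most of order*

- *$(\ln m/m)^{1/2}$ if $r>1/2$,*
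- *$((\ln m)^3/m)^{1/2}$ if $r=1/2$,*
- *$(\ln m)^{1/2}m^{-2r/(1+2r)}$ if $r<1/2$.*

Thus for $r<1/2$ the estimate follows the rate of learning. The results of [RST], combined with a separate test sample, give the same power of $m$ under empirical entropy conditions.

Faster rates are known in particular models. For functions of smoothness $s$ in $d$ variables, the threshold $s/d=1/4$ is familiar from the estimation of quadratic functionals [BR], [DN]. For the variance it appears under assumptions on the design, such as a regular grid [WBCL] or a bounded density [RLTV], [LMNR]. Nearest neighbor estimators are analyzed in [DGLW]. Constant variance is a different problem, treated for Hölder classes in [SGWH], [AL], [DMRW]. Linear models with regular covariates are treated in [KV], [VG]. Our aim is a theory for general classes and arbitrary designs.

We need two characteristics of $W$. With independent random signs $\varepsilon_i$, put
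$$
R_m(W):=\sup_{\mathbf x\in X^m}E\sup_{f\in W}\frac1m\sum_{i=1}^m\varepsilon_if(x_i).
$$
Denote by $W(\mathbf x)\subset\mathbb R^m$ the closure of the set of vectors $f(\mathbf x):=(f(x_1),\dots,f(x_m))$, $f\in W$. If $W$ is convex and symmetric ($W=-W$), then $W(\mathbf x)$ is the unit ball of a norm on its span. The *type $p$ constant* $T_p(W)=T_p(W,m)$ is the least $T\ge1$ such that each of these norms satisfies
$$
E\Big\|\sum_j\varepsilon_ju_j\Big\|\le T\Big(\sum_j\|u_j\|^p\Big)^{1/p}
$$
for all finite sequences $(u_j)$. Our first result applies to each class individually.

**Theorem 1.2.** *If $W$ is convex, then*
$$
V_m(W)\ge c\big(m^{-1/2}+R_m(W)^2(\ln m)^{-4}\big). \tag{1.3}
$$
*If $W$ is convex and symmetric, then*
$$
V_m(W)\le C\big(m^{-1/2}+T_2(W)^2R_m(W)^2\big). \tag{1.4}
$$

Type passes to quotients, so $T_2(W)$ is bounded when $W$ is a ball of a function space of type 2. Examples are Sobolev and Besov spaces, also of mixed smoothness, with integrability indices in $[2,\infty)$, and linear predictors constrained in an $\ell_q$ or Schatten norm with $2\le q<\infty$. For the bounded Lipschitz ball on any $X$, the set $W(\mathbf x)$ is an intersection of at most $m^2$ slabs, so $T_2(W)\le C(\ln m)^{1/2}$. For all these classes Theorem 1.2 determines $V_m(W)$ up to logarithms.

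If $R_m(W)\asymp m^{-r}$ with $r<1/2$, the exponent for such classes is $\min(1/2,2r)$. This is strictly larger than the learning exponent $2r/(1+2r)$. The next theorem shows what happens without type 2.

**Theorem 1.3.** *Let $1\le p\le2$. If $W$ is convex and symmetric, then*
$$
V_m(W)\le C\big(m^{-1/2}+T_p(W)^pR_m(W)^p(\ln m)^5\big). \tag{1.5}
$$
*Conversely, for every $m$ and $\eta\in[1/m,1/4]$ there is a convex symmetric class $W$ with*
$$
T_p(W)\le C(\ln m)^{1/2},\qquad R_m(W)^p\le C\eta,\qquad V_m(W)\ge\eta/4 .
$$

For classes that need not be convex we use the nonlinear Kolmogorov widths of [T], which connect (1.1) with (1.2). Let $0\le\theta\le1$. A *$\theta$-library* is a sequence $\mathcal L=(\mathcal L_n)$, where $\mathcal L_n$ consists of at most $\exp(\theta n^\theta)$ linear spaces of Borel functions, each of dimension at most $n$. Consider the condition
$$
\min_{L\in\mathcal L_n}\ \inf_{g\in L}\|f-g\|\le Dn^{-r},\quad n=1,2,\dots \tag{1.6}
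$$
Condition (1.2) corresponds to $\theta=0$, and (1.1) implies (1.6) with $\theta=1$. Put
$$
\beta:=\min\Big(\frac12,\ 2r,\ \frac{4r}{1+\theta+4r}\Big).
$$

**Theorem 1.4.** *Let $r>0$ and $0\le\theta\le1$.*

*(i) For every $\theta$-library there is an estimator such that*
$$
E|v_z-\mathcal E(f_\rho)|\le C(D,r)m^{-\beta}
$$
*whenever $f_\rho$ satisfies (1.6) in the norm of $L_\infty(\rho_X)$.*

*(ii) For a suitable $X$ and $\theta$-library, and $D=1$, the minimax error over these measures $\rho$ is at least $c(r,\theta)m^{-\beta}$ for all $m$.*

*(iii) There are compact $X$ and $W\subset\mathcal C(X)$ such that $\epsilon_n(W,\mathcal C)\asymp n^{-r}$, all $f\in W$ satisfy (1.6) in the uniform norm for one $\theta$-library, and*
$$
V_m(W)\ge c(r,\theta)\begin{cases}m^{-\beta},&4r+\theta\ge1,\\ (m\ln m)^{-\beta},&4r+\theta<1.\end{cases}
$$

In particular, the exact worst-case order under (1.1) is $m^{-1/2}+m^{-2r/(1+2r)}$, so the powers of $m$ in Theorem 1.1 are optimal. Under (1.2) the error is at most of order $m^{-1/2}+m^{-2r}$. Hence for $r<1/2$ the order of the entropy numbers does not determine the order of $V_m(W)$.

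A logarithmic gap remains in Theorems 1.2 and 1.3, and in the second case of (iii). Without type 2 we do not obtain a formula for each individual class.

Section 2 describes the estimator. Theorems 1.2 and 1.3 are proved in Section 3, and Theorem 1.4 in Section 4. We assume $m\ge3$. The letters $C,c$ denote positive constants, which are absolute unless arguments are shown. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms of a matrix. The letter $G$ denotes a standard Gaussian vector. The contraction principle and the inequalities of Khintchine–Kahane, Sudakov and Dudley can be found in [LT].

## 2. ESTIMATING $\mathcal E(f_\rho)$ BY WEIGHTED RESIDUALS

Let $\mathcal P$ be the compact convex set of $m\times m$ matrices $P$ with $\|P\|\le1$ and $|Pe_i|\le1/8$ for all $i$. We regard $P$ as a smoother of $\mathbf y=(y_1,\dots,y_m)$. The squared residuals are weighted so that each unknown variance is counted exactly once. For linear regression this device goes back to [HRK] and [R]; see also [CJN].

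**Lemma 2.1.** *For $P\in\mathcal P$ there is a unique diagonal matrix $\Delta$ such that*
$$
A_P:=(I-P)^T\Delta(I-P)
$$
*has all diagonal entries equal to 1. Moreover, $\frac12I\preceq\Delta\preceq\frac32I$ and $\|A_P-I\|_{HS}\le C\|P\|_{HS}$.*

*Proof.* The diagonal $d$ of $\Delta$ must solve $d+Hd=(1,\dots,1)$, where $H_{ij}=P_{ji}^2-2\delta_{ij}P_{ii}$. We have
$$
\sum_j|H_{ij}|\le|Pe_i|^2+2|Pe_i|\le\tfrac{17}8|Pe_i|<\tfrac13 .
$$
Thus the solution is unique, $\max_i|d_i|\le3/2$, and $|d_i-1|\le4|Pe_i|\le1/2$. The last claim follows from
$$
A_P-I=(\Delta-I)-P^T\Delta-\Delta P+P^T\Delta P.\qquad\square
$$

**Theorem 2.1.** *Let finite sets $\mathcal Q\subset\mathcal P$ and $\mathcal G\subset\mathbb R^m$ depend measurably on $\mathbf x$, and let $\|P\|_{HS}^2\le n$ for $P\in\mathcal Q$. Put*
$$
v_z:=\frac1m\min_{P\in\mathcal Q,\,g\in\mathcal G}(\mathbf y-g)^TA_P(\mathbf y-g),\qquad
b:=\min_{P\in\mathcal Q,\,g\in\mathcal G}|(I-P)(f_\rho(\mathbf x)-g)|^2 .
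$$
*Then for $t\ge1$, conditionally on $\mathbf x$, with probability at least $1-4e^{-t}$,*
$$
|v_z-\mathcal E_z(f_\rho)|\le\frac Cm\Big(b+\sqrt{n(\ln\#\mathcal Q+t)}+\ln\#\mathcal Q+\ln\#\mathcal G+t\Big). \tag{2.1}
$$

*Proof.* Given $\mathbf x$, the vector $\xi:=\mathbf y-f_\rho(\mathbf x)$ has independent centered coordinates bounded by 2. For $A=A_P$ and $u=f_\rho(\mathbf x)-g$,
$$
(\mathbf y-g)^TA(\mathbf y-g)-m\mathcal E_z(f_\rho)=u^TAu+2u^TA\xi+\xi^T(A-I)\xi .
$$
The matrix $A-I$ has zero diagonal, and $\|A\|\le6$. The Hanson–Wright inequality [RV] and Lemma 2.1 give
$$
|\xi^T(A-I)\xi|\le C\big(\|A-I\|_{HS}\sqrt s+\|A-I\|s\big)\le C(\sqrt{ns}+s)
$$
outside an event of probability $2e^{-s}$. Hoeffding's inequality gives
$$
|2u^TA\xi|\le C|Au|\sqrt{s'}\le u^TAu+Cs'
$$
outside an event of probability $2e^{-s'}$. Take $s=\ln\#\mathcal Q+t$ and $s'=s+\ln\#\mathcal G$, and apply the union bound. Since $0\le u^TAu\le\frac32|(I-P)u|^2$, minimizing over $P$ and $g$ gives (2.1). $\square$

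Integration in $t$ shows that (2.1) with $t=1$ also bounds the conditional expectation of the error. In addition,
$$
E|\mathcal E_z(f_\rho)-\mathcal E(f_\rho)|\le Cm^{-1/2}. \tag{2.2}
$$
The following ridge construction supplies elements of $\mathcal P$.

**Lemma 2.2.** *Let $B_0,\dots,B_J$ be matrices with $m$ rows, all rows having norm at most 1. Let $\alpha_j>0$ and $\sum\alpha_j^2\le1$. There is $P\in\mathcal P$ such that*
$$
\|P\|_{HS}^2\le\sum_j\operatorname{rank}B_j,\qquad \|(I-P)B_j\|\le2/\alpha_j\quad\text{for all }j.
$$

*Proof.* Put $K=\sum\alpha_j^2B_jB_j^T$ and $P=K(K+16I)^{-1}$. Then $\|P\|\le1$, $\operatorname{rank}P=\operatorname{rank}K$ and $K_{ii}\le1$. The inequality $(s+16)^2\ge64s$ gives $P^2\preceq K/64$, so $|Pe_i|\le1/8$. It also gives $(I-P)K(I-P)\preceq4I$, which implies the last claim. $\square$

**Remark 2.1.** In Section 3 the sets $\mathcal Q,\mathcal G$ are built from $W(\mathbf x)$. To make the choice measurable, fix a finite $1/2$-net of $[-1,1]^m$. Classify $\mathbf x$ by the set of net points at distance less than 1 from $W(\mathbf x)$. This is a finite Borel partition of $X^m$, and within a part the sets $W(\mathbf x)$ are at Hausdorff distance at most 2. Using one representative for each part increases the bound on $\sqrt b$ by at most 4.

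We also record two standard tools for lower estimates. Suppose that $\mathcal E(f_\rho)=v_0$ on one family of measures and $\mathcal E(f_\rho)=v_1$ on another. If two mixtures of the corresponding laws of $z$ are at total variation distance $\tau$, then the minimax error is at least
$$
|v_0-v_1|(1-\tau)/2 . \tag{2.3}
$$
If $y=\pm1$, then $\mathcal E(f_\rho)=1-\int f_\rho^2d\rho_X$. In this case, for fixed $\rho_X$, the mixture over a random regression function $f$ and the law with $f_\rho=0$ satisfy
$$
4\tau^2\le\chi^2=E\Big(1+\int ff'\,d\rho_X\Big)^m-1, \tag{2.4}
$$
where $f'$ is an independent copy of $f$.

Finally, every $W$ satisfies
$$
V_m(W)\ge cm^{-1/2}. \tag{2.5}
$$
Indeed, fix $f\in W$ and concentrate $\rho_X$ at a point $x_0$. Let $y-f(x_0)$ equal $\pm1/2$ with probability $q/2$ each, and $0$ otherwise. Then $\mathcal E(f_\rho)=q/4$. Apply (2.3) to $q=1/2$ and $q=1/2+cm^{-1/2}$.

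## 3. ESTIMATING $\mathcal E(f_\rho)$ FOR CONVEX CLASSES

Fix $\mathbf x\in X^m$ and write $F=W(\mathbf x)$, $R=R_m(W)$, $T_p=T_p(W)$. We begin with the standard reduction of weighted averages to unweighted ones by repeating points.

**Lemma 3.1.** *For every $a\in\mathbb R^m$,*
$$
E\sup_{f\in W}\sum_ia_iG_if(x_i)\le3\sqrt m\,|a|R .
$$

*Proof.* Let $|a|=1$. Let $Z_i$ be independent sums of $\lceil ma_i^2\rceil$ random signs. At most $2m$ signs are used, so $E\sup_f\sum Z_if(x_i)\le2mR$. Khintchine's inequality gives $E|Z_i|\ge|a_i|\sqrt{m/2}$. By Jensen's inequality and contraction,
$$
E\sup_f\sum_ia_i\varepsilon_if(x_i)\le3\sqrt m\,R .
$$
By homogeneity this applies, conditionally on $(|G_i|)$, to the vector $(a_i|G_i|)$, whose expected norm is at most 1. $\square$

For type 2, one smoother makes the whole class small. The proof adapts the Kwapień–Maurey argument for factorization through a Hilbert space (see [P1]).

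**Theorem 3.1.** *If $W$ is convex and symmetric, there is $P\in\mathcal P$ such that*
$$
|(I-P)f|^2\le C(1+mT_2^2R^2),\qquad f\in F .
$$

*Proof.* Let $f_1,\dots,f_N\in F$. Minimize $\max_iK_{ii}$ over symmetric matrices $K$ satisfying $K\succeq f_kf_k^T$ for all $k$. This semidefinite program is strictly feasible. Its value therefore equals the supremum of $\sum_kf_k^TY_kf_k$ over all $Y_k\succeq0$ such that $\sum_kY_k=\operatorname{diag}\nu$ for a probability vector $\nu$.

Fix such $Y_k$ and put $c_k=(f_k^TY_kf_k)^{1/2}$. Omit the indices with $c_k=0$, and put $u_k=Y_kf_k/c_k$. Then $\langle u_k,f_k\rangle=c_k$, and $u_ku_k^T\preceq Y_k$ by the Cauchy–Schwarz inequality. Hence $\sum G_ku_k$ has covariance at most $\operatorname{diag}\nu$. With $\|u\|_*:=\sup_{f\in F}\langle u,f\rangle$, Jensen's inequality and Lemma 3.1 give
$$
E\Big\|\sum\varepsilon_ku_k\Big\|_*\le CE\Big\|\sum G_ku_k\Big\|_*\le C\sqrt m\,R .
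$$
Let $\|\cdot\|_F$ be the norm with unit ball $F$. By the Cauchy–Schwarz and Kahane inequalities,
$$
\sum c_k^2=E\Big\langle\sum\varepsilon_ku_k,\sum\varepsilon_kc_kf_k\Big\rangle
\le C\sqrt m\,R\;E\Big\|\sum\varepsilon_kc_kf_k\Big\|_F
\le C\sqrt m\,RT_2\Big(\sum c_k^2\Big)^{1/2}.
$$
So the value of the program is at most $\Gamma:=1+CmT_2^2R^2$.

By compactness, one matrix $K$ with $K_{ii}\le\Gamma$ satisfies $K\succeq ff^T$ for all $f\in F$. The rows of $B_0=(K/\Gamma)^{1/2}$ have norm at most 1, and each $f\in F$ equals $B_0w$ with $|w|^2\le\Gamma$. Apply Lemma 2.2. $\square$

Theorem 2.1 with $\mathcal Q=\{P\}$, $\mathcal G=\{0\}$, $n=m$, together with (2.2), now proves (1.4).

For $p<2$ we combine a smoother with a finite net.

**Theorem 3.2.** *Let $W$ be convex and symmetric, $1\le p\le2$, and*
$$
h:=\ln m+m\big(T_pR(\ln m)^{5/2}\big)^p .
$$
*There are $P\in\mathcal P$ and $\mathcal G\subset F$ such that $\ln\#\mathcal G\le h$ and*
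$$
\min_{g\in\mathcal G}|(I-P)(f-g)|^2\le Ch,\qquad f\in F .
$$

*Proof.* Put $N=\lceil e^h\rceil$ and
$$
w(P):=\sup_{F'\subset F,\ \#F'\le N}E\max_{f\in F'}\langle G,(I-P)f\rangle .
$$
It suffices to find $P\in\mathcal P$ with $w(P)\le Ch$. Indeed, by Sudakov's inequality $(I-P)F$ then cannot contain $N$ points at mutual distances greater than $C\sqrt h$. A maximal separated set provides $\mathcal G$.

*Step 1: duality.* Let $\mathcal B$ be the set of matrices $E\,\varphi(G)G^T$, where $\varphi:\mathbb R^m\to F$ is Borel and takes at most $N$ values. Then $w(P)=\sup_{B\in\mathcal B}\operatorname{tr}((I-P)B)$. By the minimax theorem it suffices to find, for each $B\in\operatorname{conv}\mathcal B$, a matrix $P\in\mathcal P$ with
$$
\operatorname{tr}((I-P)B)\le Ch . \tag{3.1}
$$
By Carathéodory's theorem, $B=E\,\varphi(G)G^T$ for some $\varphi$ with values in a set $F_0$ that is the symmetric convex hull of at most $(m^2+1)N$ points of $F$. Put $h'=\ln(2(m^2+1)N)$. Then $h'\le Ch$.

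We use Pisier's inequality [P2, Chapter 2]. It states that for a normed space $U$ of dimension at most $m$, the map
$$
\varphi\mapsto\sum_iG_i\,E(\varphi(G)G_i)
$$
has norm at most $C\ln m$ on the Gaussian space $L_2(U)$. Apply it to the space with unit ball $F_0$. Markov's inequality then gives
$$
\operatorname{Prob}\{BG\in C(\ln m)F_0\}\ge1/2 . \tag{3.2}
$$

*Step 2: covering $F_0$.* Let $1\le n\le m$. We claim that $F_0$ is covered by $e^n$ translates of
$$
4T_p(h'/n)^{1-1/p}F .
$$
For $n<h'$ this is clear. Otherwise we use Maurey's argument (see [C]). Let $k=\lfloor n/h'\rfloor$. A point of $F_0$ is the mean of a random vertex of $F_0$. By symmetrization and type $p$, the average of $k$ independent copies is within $2T_pk^{1/p-1}$ of this point in expected $\|\cdot\|_F$-norm. There are at most $e^{kh'}\le e^n$ such averages, which proves the claim.

Now let $S$ be a set of $n$ coordinates. By Lemma 3.1 and Sudakov's inequality, the projection $F|_S$ is covered by $e^n$ Euclidean balls of radius $C\sqrt m\,R$. Therefore $F_0|_S$ is covered by $e^{2n}$ balls of radius
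$$
\lambda_n:=CT_p(h/n)^{1-1/p}\sqrt m\,R . \tag{3.3}
$$

*Step 3: the rows of $B$.* Select the rows of $B$ successively, each time taking a remaining row farthest from the span of those already selected. Let $s_1\ge s_2\ge\dots\ge s_m$ be the resulting distances.

Suppose $s_n>0$, and let $S$ index the first $n$ selected rows. The Gaussian vector $(BG)|_S$ has covariance determinant $s_1^2\cdots s_n^2$, so its density is at most $s_n^{-n}$. A ball of radius $\lambda$ thus has probability at most $(C\lambda/(s_n\sqrt n))^n$. From (3.2) and (3.3),
$$
\frac12\le e^{2n}\Big(\frac{C\lambda_n\ln m}{s_n\sqrt n}\Big)^n .
$$
Since $p\le2$ and $n\le m$, it follows that
$$
ns_n\le C\sqrt n\,\lambda_n\ln m\le CT_pR\,h^{1-1/p}m^{1/p}\ln m . \tag{3.4}
$$

*Step 4: the smoother.* Let $\Pi_n$ be the orthogonal projection onto the span of the first $\min(n,m)$ selected rows. With $J=\lfloor\log_2m\rfloor$, write
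$$
B=\sum_{j=0}^JB_j,\qquad B_j:=B(\Pi_{2^{j+1}-1}-\Pi_{2^j-1}).
$$
The matrix $B_j$ has rank at most $2^j$, and its rows have norm at most $s_{2^j}$. Apply Lemma 2.2 to the matrices $B_j/s_{2^j}$ with $B_j\ne0$, taking $\alpha_j=(J+1)^{-1/2}$. The trace is at most the rank times the operator norm, so (3.4) gives
$$
\operatorname{tr}((I-P)B)\le2(J+1)^{1/2}\sum_{j=0}^J2^js_{2^j}
\le CT_pR(\ln m)^{5/2}m^{1/p}h^{1-1/p}\le Ch .
$$
This is (3.1). $\square$

Theorem 2.1 with $\mathcal Q=\{P\}$, this $\mathcal G$ and $n=m$, together with (2.2), proves (1.5).

We turn to lower estimates. The next lemma uses moment matching, with priors of the kind constructed in [WY]. It exploits the fact that at a point observed only once, variation of $f_\rho$ cannot be distinguished from noise.

**Lemma 3.2.** *Let $1\le n\le m\ln m$. Suppose there are distinct points $t_0,\dots,t_n\in X$, numbers $c_i$ and $\delta>0$ such that for every $\sigma\in\{-1,0,1\}^{n+1}$ some $f\in W$ satisfies $f(t_i)=c_i+\delta\sigma_i$ for all $i$. Then*
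$$
V_m(W)\ge\frac{c\,n\delta^2}{m\ln m}.
$$

*Proof.* Put $k=\lceil3\ln m\rceil$ and $a=1/(16k^2)$. No polynomial $q$ of degree at most $k$ is within $1/(8a)$ of $1/u$ on $[a,1]$. Otherwise $q(a)-q(2a)\ge4k^2$, while Markov's inequality for derivatives gives
$$
q(a)-q(2a)\le a\cdot\frac{2k^2}{1-a}\cdot\frac9{8a}<3k^2 .
$$
By the Hahn–Banach theorem there are probability measures $\mu_\pm$ on $[a,1]$ with equal moments of orders $0,\dots,k$ and $\int u^{-1}d(\mu_+-\mu_-)\ge1/(4a)$. Complete $a^2u^{-2}d\mu_\pm$ to probability measures $\nu_\pm$ by adding atoms at zero. Their moments of orders $2,\dots,k$ agree, and
$$
\int u\,d\nu_\pm\le a,\qquad\int u^2d\nu_\pm=a^2,\qquad\int u\,d(\nu_+-\nu_-)\ge a/4 . \tag{3.5}
$$

Define two priors, indexed by $\pm$, by drawing independent pairs $(u_i,\sigma_i)$ for $i=1,\dots,n$:

- with probability $1/2$, take $u_i\sim\nu_\pm$ and an independent random sign $\sigma_i$;
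- with probability $1/2$, take $u_i\sim\nu_\mp$ and $\sigma_i=0$.

Put $\sigma_0=0$, $\Lambda=k/(40m)$ and $Z=1+\Lambda\sum u_i$. Let $\rho_X(t_0)=1/Z$ and $\rho_X(t_i)=\Lambda u_i/Z$. Let $y=\pm1$ have mean $c_i+\delta\sigma_i$ at $t_i$. Then
$$
\mathcal E(f_\rho)=1-U/Z,\qquad U:=c_0^2+\Lambda\sum_{i=1}^nu_i(c_i+\delta\sigma_i)^2 .
$$
The variable $Z$ has the same law under both priors. By (3.5), $EZ\le2$, $\operatorname{Var}Z\le1/m$, and $E_+U-E_-U\ge n\Lambda a\delta^2/8$. Since $0\le U\le Z$, we have $|E(U/Z)-EU/EZ|\le m^{-1/2}$. Thus
$$
|E_+\mathcal E(f_\rho)-E_-\mathcal E(f_\rho)|\ge\frac{c\,n\delta^2}{m\ln m}-2m^{-1/2}. \tag{3.6}
$$

Take from $\rho$ a sample whose size is Poisson with mean $2mZ$. Under either prior the data at different $t_i$ are independent. Given $u_i$, the number of observations at $t_i$ is Poisson with mean $\lambda u_i$, where $\lambda=k/20$.

For $l$ observations at $t_i$, let $\pi_l$ be the law of the labels when $\sigma_i$ is a random sign, and $\pi_l^0$ their law when $\sigma_i=0$. On the event that there are $l$ observations, the laws under the two priors differ by
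$$
\frac12(\pi_l-\pi_l^0)\int e^{-\lambda u}\frac{(\lambda u)^l}{l!}\,d(\nu_+-\nu_-).
$$
For $l\le1$ we have $\pi_l=\pi_l^0$. For $l\ge2$ we expand the exponential and use the equality of moments. The total variation distance at one point is then at most
$$
\sum_{j>k}\frac{(2\lambda)^j}{j!}\le\sum_{j>k}(e/10)^j\le e^{-k}.
$$
For the whole sample it is at most $ne^{-k}\le1/m$.

The sample has fewer than $m$ elements with probability at most $2/m$. Otherwise $m$ of its elements, chosen at random, form an ordinary sample from $\rho$. Apply to them any estimator truncated to $[0,1]$. Its means under the two priors differ by at most $C/m$. Hence the left side of (3.6) is at most $2V_m(W)+C/m$. By (2.5), the terms $m^{-1/2}$ and $1/m$ are at most $CV_m(W)$, and the lemma follows. $\square$

**Proposition 3.1.** *Every convex $W$ satisfies (1.3).*

*Proof.* Fix $\mathbf x$. Let $s(\delta)$ be the largest size of a subset $S$ of $\{x_1,\dots,x_m\}$ that is $\delta$-shattered. This means that there are levels $c_t$ such that for every $\sigma\in\{-1,1\}^S$ some $f\in W$ satisfies $\sigma_t(f(t)-c_t)\ge\delta$ on $S$.

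By the separation theorem, the convex hull of these finitely many restrictions contains the box $c+\delta[-1,1]^S$. Lemma 3.2, or (2.5) when $s(\delta)\le1$, gives
$$
\delta^2s(\delta)\le CV_m(W)\,m\ln m .
$$
By [MV, Theorem 1], the covering numbers of $W$ in the empirical $L_2$ norm satisfy $\ln N(\delta)\le Cs(c\delta)\ln(2/\delta)$ for $0<\delta<1$. Dudley's inequality now yields
$$
R\le Cm^{-1/2}\Big(1+\sup_{\mathbf x}\int_{m^{-1/2}}^1\sqrt{\ln N(\delta)}\,d\delta\Big)
\le Cm^{-1/2}+CV_m(W)^{1/2}(\ln m)^2 .
$$
Together with (2.5) this proves (1.3). $\square$

This completes the proof of Theorem 1.2. The following proposition completes the proof of Theorem 1.3.

**Proposition 3.2.** *Let $1\le p\le2$ and $m^{-1/2}\le\delta\le1/2$. There is a convex symmetric class $W$ on a finite set such that*
$$
T_p(W)\le C(\ln m)^{1/2},\qquad R_m(W)\le C\delta^{2/p},\qquad V_m(W)\ge\delta^2/4 .
$$

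*Proof.* Put $N=\lceil e^{m\delta^2+3}\rceil$. Let $X$ have $M=\lceil Cm^3\rceil$ points and let $\rho_X$ be uniform. By Hoeffding's inequality, a random choice provides functions $\varphi_1,\dots,\varphi_N:X\to\{-1,1\}$ with $|\int\varphi_i\varphi_jd\rho_X|\le1/m$ for $i\ne j$.

Let $U_1$ be the complex space $\ell_\infty^M$. Let the unit ball of $U_0$ be the absolutely convex hull of the $\varphi_j$ and the ball of radius $\delta$ in $U_1$. Put $s=2-2/p$, and let $U=[U_0,U_1]_s$ be the complex interpolation space. Define $W$ as the set of real functions with $\|f\|_U\le\delta$. Then $|f|\le\delta$ on $W$, and $\delta\varphi_j\in W$.

The map $(u_j)\mapsto\sum\varepsilon_ju_j$ has norm at most 1 from $\ell_1(U_0)$ to $L_1(U_0)$. It has norm at most $C(\ln M)^{1/2}$ from $\ell_2(U_1)$ to $L_1(U_1)$. Interpolation [BL, Theorems 4.1.2, 5.1.2] gives $T_p(W)\le C(\ln m)^{1/2}$.

The functional $\ell(f)=m^{-1}\sum\varepsilon_if(x_i)$ satisfies $\|\ell\|_{U_1^*}\le1$ and
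$$
E\|\ell\|_{U_0^*}\le\delta+\sqrt{2\ln(2N)/m}\le C\delta .
$$
Interpolation and Jensen's inequality give $R_m(W)\le C\delta^{2-s}=C\delta^{2/p}$.

Finally, compare $f_\rho=0$ with $f_\rho=\delta\varphi_j$ for a uniformly random $j$. By (2.4),
$$
\chi^2\le(1+\delta^2/m)^m-1+e^{m\delta^2}/N<1 .
$$
Now (2.3) gives $V_m(W)\ge\delta^2/4$. $\square$

## 4. ESTIMATING $\mathcal E(f_\rho)$ UNDER CONDITIONS ON WIDTHS

We need a classical consequence of John's theorem (see [P2]), known in statistics as the Kiefer–Wolfowitz theorem.

**Lemma 4.1.** *Let $L\subset\mathbb R^m$ be a subspace of dimension $k$. There is a matrix $B$ with rows of norm at most 1 such that every $u\in L$ has the form $Bw$ with $|w|\le\sqrt k\max_i|u_i|$.*

*Proof.* Let the columns of $B$ be a basis of $L$, and denote its rows by $b_i$. Choose the basis so that the ellipsoid of least volume containing all $\pm b_i$ is the unit ball. John's theorem gives weights $\nu_i\ge0$ with $\sum\nu_ib_ib_i^T=I$ and $\sum\nu_i=k$. If $u=Bw$, then $|w|^2=\sum\nu_iu_i^2$. $\square$

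The ellipsoid is unique, so $BB^T$ is a Borel function of $L$. The construction below is therefore measurable.

*Proof of Theorem 1.4 (i).* Let $n=2^J$ be the largest power of 2 not exceeding $\min(m,m^{2/(1+\theta+4r)})$. Consider any sequence $L_j\in\mathcal L_{2^j}$, $0\le j\le J$, and put $L_{-1}=\{0\}$. Let $B_j$ be given by Lemma 4.1 for the restriction of $L_j+L_{j-1}$ to $\mathbf x$. Apply Lemma 2.2 with $\alpha_j=2^{(j-J)/8}/3$.

Let $\mathcal Q$ be the set of all matrices $P$ obtained in this way, and let $\mathcal G=\{0\}$. Then
$$
\|P\|_{HS}^2\le4n,\qquad\ln\#\mathcal Q\le\sum_{j\le J}\theta2^{j\theta}\le2n^\theta .
$$

Suppose $f_\rho$ satisfies (1.6). For a suitable sequence $(L_j)$ there are $g_j\in L_j$ with $|f_\rho-g_j|\le2D2^{-jr}$ almost everywhere. Almost surely these inequalities hold at all the $x_i$. Put $g_{-1}=0$ and write
$$
f_\rho=(f_\rho-g_J)+\sum_{j=0}^J(g_j-g_{j-1}).
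$$
With $r'=\min(r,1/4)$, the corresponding $P$ satisfies
$$
|(I-P)f_\rho(\mathbf x)|\le C(D,r)\Big(\sqrt m\,n^{-r}+\sum_{j=0}^J2^{(J-j)/8}2^{j(1/2-r')}\Big)
\le C(D,r)\big(\sqrt m\,n^{-r}+n^{1/2-r'}\big).
$$
Note that $n^{1-2r'}\le mn^{-2r}+\sqrt n$. Theorem 2.1 therefore gives
$$
E|v_z-\mathcal E_z(f_\rho)|\le C(D,r)\Big(n^{-2r}+\frac{n^{(1+\theta)/2}}m\Big)\le C(D,r)n^{-2r}. \tag{4.1}
$$
Together with (2.2) this proves (i). $\square$

**Remark 4.1.** If $r>(1+\theta)/4$, the right side of (4.1) is $o(m^{-1/2})$. Then $\sqrt m\,(v_z-\mathcal E(f_\rho))$ converges in law to a centered normal variable with variance $\operatorname{Var}((y-f_\rho(x))^2)$. This is the same limit as for $\mathcal E_z(f_\rho)$, which uses the unknown $f_\rho$. Under (1.2) it holds for every $r>1/4$ and every $\rho_X$.

**Proposition 4.1.** *There is a compact class $W\subset\mathcal C(X)$ with $\epsilon_n(W,\mathcal C)\asymp n^{-r}$ that satisfies (1.6) in the uniform norm, with $D=1$ and a $\theta$-library, and for which*
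$$
V_m(W)\ge c(r)(m\ln m)^{-2r}.
$$
*If $\theta>0$, then also $V_m(W)\ge c(r,\theta)m^{-4r/(1+\theta+4r)}$.*

*Proof.* Let $X$ be the compact space of arrays of signs $(x_{i,j})$, $i\ge1$, $j\ge0$. Put $N_k=\lfloor\exp(\theta2^{k\theta})\rfloor$. For $k\ge0$ the functions of level $k$ are
$$
f(x)=2^{-kr-1}x_{i,0}\,s(x_{i,1},\dots,x_{i,k}),\qquad 1\le i\le N_k,
$$
where $s:\{-1,1\}^k\to\{-1,0,1\}$ is arbitrary. Let $W$ be the union of all levels.

For fixed $i$, the functions of levels at most $k$ lie in one space of dimension $2^k$. Functions of higher levels have norm at most $2^{-(k+1)r}$. This gives (1.6). There are at most $\exp(C2^k)$ functions of levels at most $k$, and level $k$ contains $3^{2^k}$ functions at mutual distances at least $2^{-kr-1}$. Hence $\epsilon_n(W,\mathcal C)\asymp n^{-r}$. The only accumulation point of $W$ is $0\in W$, so $W$ is compact.

Choose $k$ with $2^k\le m\ln m<2^{k+1}$. The functions of level $k$ with $i=1$ satisfy the hypothesis of Lemma 3.2 on $2^k$ points, with $\delta=2^{-kr-1}$. This proves the first estimate.

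Let $\theta>0$. Take the least $n=2^k$ with $\theta n^{1+\theta+4r}\ge m^2$, and put $\delta=n^{-r}/2$. Let $\rho_X$ be uniform. Draw $f$ of level $k$ with uniformly random $i$ and with independent random signs as the values of $s$. Then $\int f^2d\rho_X=\delta^2$.

Two independent copies of $f$ are orthogonal unless their indices $i$ coincide. If the indices coincide, the inner product is $\delta^2$ times an average of $n$ random signs. By (2.4),
$$
\chi^2\le N_k^{-1}\exp\Big(\frac{m^2\delta^4}{2n}\Big)\le2\exp(-\theta n^\theta/2).
$$
This tends to zero, so (2.3) proves the second estimate for large $m$. The remaining $m$ are covered by (2.5). $\square$

If $4r+\theta<1$, then $\beta=2r$. Otherwise $\beta=\min(1/2,4r/(1+\theta+4r))$, which equals $1/2$ when $\theta=0$. Thus Proposition 4.1 and (2.5) prove (iii), and they prove (ii) for $4r+\theta\ge1$. The last case of (ii) follows from the next proposition. Its mechanism is a badly conditioned design, which is also an obstacle in linear models with unknown covariance [KV], [VG].

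**Proposition 4.2.** *Let $X=[0,1]\times[-2,2]$ with coordinates $(u,w)$, and let $\mathcal L_n$ consist of the single space spanned by the first $n$ of the functions $w,1,u,u^2,\dots$. Over the measures $\rho$ for which $f_\rho$ satisfies (1.6) in $L_\infty(\rho_X)$ with $D=1$, the minimax error is at least $m^{-2r}/2$.*

*Proof.* Put $\delta=m^{-r}$ and let $0<\epsilon<1$. Let $Q$ be a random polynomial of degree at most $m-1$ with independent coefficients uniform in $[-1/m,1/m]$. Given $Q$, define two measures, with $u$ uniform in $[0,1]$ under both.

Under the first, $w=Q(u)$ and $y$ is an independent random sign. Then $f_\rho=0$ and $\mathcal E(f_\rho)=1$.

Under the second, $w=Q(u)+\epsilon\sigma$ for an independent random sign $\sigma$, and $y=\pm1$ has conditional mean $\delta\sigma$. Then $\mathcal E(f_\rho)=1-\delta^2$, and almost everywhere
$$
f_\rho(u,w)=\delta(w-Q(u))/\epsilon,\qquad|f_\rho|=\delta .
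$$
Condition (1.6) holds for $n\le m$ with $g=0$, and for $n>m$ with zero error.

Condition on all the $u_i,\sigma_i,y_i$ in the second model. The $u_i$ are almost surely distinct, so the vector $(Q(u_1),\dots,Q(u_m))$ has a density in $\mathbb R^m$. Translation by $\epsilon(\sigma_1,\dots,\sigma_m)$ changes its law by an amount that tends to zero in total variation as $\epsilon\to0$. Without the translation, the observed data have exactly the law of the first mixture. By dominated convergence, the distance between the two mixtures tends to zero. Now apply (2.3). $\square$

This completes the proof of Theorem 1.4.
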